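# Instance-optimal matrix completion with partial and inexact side-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row and column features can make a matrix much easier to complete, but they rarely explain all of it. Inductive matrix completion (IMC) trusts the features fully and keeps a bias that more data cannot remove. Ordinary matrix completion ignores them and needs about $rn$ entries of an $n\times n$ matrix of rank $r$. This paper determines what imperfect side-information is worth. We give a polynomial-time estimator and bound its error for an arbitrary target matrix. A local minimax lower bound around every matrix matches this bound up to logarithmic and incoherence factors. The estimator is told neither the rank nor the quality of the features.

In particular, suppose that $a$ features contain all but $s$ of the $r$ latent directions. Under incoherence conditions, $O((ra+sn)\log^2n)$ entries then suffice for near-optimal noisy recovery, for any condition number. This answers a question of Yang and Ma (2026) on partial side-information. We also show that the existing convex approaches cannot reach this sample size. On an instance that our estimator recovers exactly from $O(n\log^2n)$ entries, every convex regularizer that depends only on the feature subspaces needs more than $n^{8/7}/\log^2n$.

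## 1 Introduction

Matrix completion asks for an estimate of $L^\star\in\mathbb R^{n_1\times n_2}$ from the data
$$M=\mathcal P_\Omega(L^\star+E).\tag{1}$$
Here $E$ is noise, and $\Omega$ contains each position independently with probability $p$. We write $m=n_1n_2p$ for the expected sample size. For an incoherent $n\times n$ matrix of rank $r$, about $rn$ entries are necessary and, up to logarithms, sufficient.

Rows and columns often come with features, encoded by orthonormal matrices $X,Y\in\mathbb R^{n\times a}$. IMC assumes that $L^\star=XZ^\star Y^\top$, which lowers the sample size to about $ra$. Yang and Ma (2026) obtain a sample size nearly linear in $a$ for noisy data. They also allow the features to miss the true singular subspaces by a distance $\delta$, at the price of an error term of order $\delta$ that does not decrease with $m$.

That work leaves the range between IMC and ordinary completion without a theory. It argues heuristically that the $\delta$ term is unavoidable at small sample sizes, and it evaluates an interpolating estimator by experiment. It also poses an open problem about features that are correct but incomplete. A concrete form of that problem is the following.

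> *If the features contain all but $s$ of the $r$ latent directions, the matrix has about $ra+sn$ parameters. Can it be recovered efficiently from about that many entries?*

Already for $s=1$, IMC is inconsistent, while ordinary completion pays for all $r$ directions at the ambient price. This is one case of a broader question.

> *For a given matrix, features, sample size and noise level, what is the smallest achievable error? Can one estimator attain it without knowing how good the features are?*

This paper answers both questions, up to logarithmic and incoherence factors.

### 1.1 Our Contributions

In this summary the matrix is square, the noise is sub-Gaussian with level $\sigma$, and incoherence parameters are constants. The feature subspaces and their complements cut $L^\star$ into four orthogonal *tiles*. These are the core $XX^\top L^\star YY^\top$ and three outer tiles.

**Partial and inexact side-information.** Theorem 3 shows that, for any $s\ge0$ with $m\gtrsim(ra+sn)\log^2n$,
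$$\|\widehat L-L^\star\|_{\rm F}^2\lesssim\frac{\sigma^2(ra+sn)\log^2n}{p}+\sum_{\text{outer tiles }b}\ \sum_{l>s}\sigma_l^2(L^\star_b).$$
The estimator does not depend on $r$ or $s$. Taking $s=0$ gives the IMC rate, and taking $s=r$ gives the ordinary rate. If the features miss only $s$ directions, the last sum vanishes, which answers the first question. No bound on the condition number or the signal-to-noise ratio is needed.

**Instance optimality.** Our main result (Theorem 1) covers every matrix and any number of tiles, so it also applies to features ordered by importance. Its bound is expressed through an effective dimension of $L^\star$ relative to the features. Theorem 2 gives a matching lower bound in a neighborhood of every $L^\star$, including for noiseless data. One consequence is a proof of the heuristic lower bound of Yang and Ma.

**A barrier for convex regularization.** The usual way to handle imperfect features is to combine or reweight nuclear norms. Theorem 4 shows that such programs can need polynomially more entries than $ra+sn$, however they are tuned. The same holds for every convex regularizer that is invariant under rotations preserving the feature subspaces.

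### 1.2 Related Work

**Completion without features, or with exact features.** Following Candès and Recht (2009), Chen (2015) proved exact recovery at a sample size nearly linear in the rank under standard incoherence. Cai, Lu and You (2026) and Hariri (2026) obtain such sample sizes for nonconvex methods, the latter at the optimal order $rn\log n$. Chen et al. (2020) treat noisy data. For exact features, see Xu, Jin and Zhou (2013), Jain and Dhillon (2013), Chen (2015), and Chen, Li and Ma (2022).

**Completion with imperfect features.** Chiang, Hsieh and Dhillon (2015) add a low-rank residual to the IMC model. Ledent, Alves and Kloft (2021) introduced the orthogonal tile decomposition used here, with a nuclear norm on each tile. Both papers prove generalization bounds for bounded losses. Eftekhari, Yang and Wakin (2018) show that a weighted nuclear norm can save a logarithmic factor over ordinary completion.

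Besides Yang and Ma (2026), the closest estimation result is Theorem 4.1 of Agarwal, Choi and Yuan (2026), which also uses four components. In our notation it assumes $m\gg an^{3/2}$, pays $a^2$ degrees of freedom for the core, and has an error bound that does not vanish with the noise. We know of no earlier guarantee of recovery to arbitrary accuracy from about $ra+sn$ entries.

**Origins of the techniques.** Several ingredients are borrowed.

- Ridge leverage scores come from kernel regression (Bach, 2013; Alaoui and Mahoney, 2015).
- Truncated estimates of matrix means go back to Minsker (2018).
- Shrinking a residual in stages while controlling its rows and columns appears in Kelner et al. (2023) and Cai, Lu and You (2026).
- Fitting a linear filter by convex optimization is in the spirit of Juditsky and Nemirovski (2009).
- We reuse samples through the random rounding device of Saks and Zhou (1999), and select a scale by the method of Lepski (1990).

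Oymak et al. (2015) prove a different limitation of convex regularizers, for models with several simultaneous structures.

### 1.3 Organization

Section 2 defines the effective dimension and the algorithm. Section 3 states the general upper and lower bounds and outlines the analysis. Section 4 treats partial and inexact features and states the convex barrier. Section 5 lists limitations. The appendices contain the proofs.

### 1.4 Notation

Let $n=n_1\vee n_2\ge2$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$. The largest row norm is $\|\cdot\|_{2,\infty}$, and $\sigma_l(\cdot)$ is the $l$th singular value. We use the row-column norm
$$\|Z\|_{\rm rc}=\sqrt{n_1}\,\|Z\|_{2,\infty}\vee\sqrt{n_2}\,\|Z^\top\|_{2,\infty}.$$
It satisfies $\|Z\|_\infty\le\|Z\|_{\rm rc}\le n\|Z\|_\infty$ and $\|Z\|_{\rm rc}\le\sqrt n\|Z\|_{\rm F}$.

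A rank-$k$ matrix with compact SVD $U\Sigma V^\top$ is *$\mu$-incoherent* if $\|U\|_{2,\infty}^2\le\mu k/n_1$ and $\|V\|_{2,\infty}^2\le\mu k/n_2$. It is *$\mu$-flat* if $\|U\|_\infty^2\le\mu/n_1$ and $\|V\|_\infty^2\le\mu/n_2$ for some such SVD. The zero matrix has both properties. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

## 2 Problem Setup

### 2.1 Model formulation

We observe (1) and the set $\Omega$, which is independent of $E$. Put $T=L^\star+E$. The matrix $L^\star$ is arbitrary.

Side-information consists of a decomposition of $\mathbb R^{n_1}$ into nonzero orthogonal subspaces, and another of $\mathbb R^{n_2}$. We call the corresponding projections *row blocks* and *column blocks*. A *tile* $b$ is a pair $(P_b,Q_b)$ of a row block and a column block, and $B$ is the number of tiles. For a matrix $Z$, write $Z_b=P_bZQ_b$. Then $Z=\sum_bZ_b$, and the summands are orthogonal.

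Ordinary completion has $B=1$. Features $X,Y$ give the row blocks $XX^\top$ and $I-XX^\top$, the analogous column blocks, and $B=4$.

The dimension of a tile and its coherence-adjusted version are
$$\bar d_b=\operatorname{rank}P_b\vee\operatorname{rank}Q_b,\qquad d_b=n_1\max_i[P_b]_{ii}\ \vee\ n_2\max_j[Q_b]_{jj}.$$
Let $\nu$ be the smallest number such that every block is $\nu$-incoherent. Then $\bar d_b\le d_b\le\nu\bar d_b\wedge n$.

For $\tau>0$, let $H_\tau(A)=A(A^\top A+\tau^2I)^{-1}A^\top$. Its diagonal entries are the ridge leverage scores of $A$. Define
$$\bar\rho(A,\tau)=\sum_l\frac{\sigma_l^2(A)}{\sigma_l^2(A)+\tau^2},\qquad \rho(A,\tau)=n_1\max_i[H_\tau(A)]_{ii}\ \vee\ n_2\max_j[H_\tau(A^\top)]_{jj}.$$
Since $\bar\rho(A,\tau)=\operatorname{tr}H_\tau(A)$, we have $\bar\rho\le\rho$.

**Definition 1 (Effective dimension).** For $t>0$,
$$\bar D(t)=\sum_b\bar d_b\,\bar\rho\big(L^\star_b,t\sqrt{\bar d_b}\big),\qquad D(t)=\sum_bd_b\,\rho\big(L^\star_b,t\sqrt{d_b}\big).$$

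Thus $\bar D(t)$ is a soft count of the parameters of $L^\star$ visible at resolution $t$. It satisfies
$$t^2\bar D(t)\le\sum_b\sum_l\min\{\sigma_l^2(L_b^\star),\,t^2\bar d_b\}\le2t^2\bar D(t).\tag{2}$$
In the semidefinite order, $H_\tau(A)$ decreases and $\tau^2H_\tau(A)$ increases with $\tau$. Hence
$$\bar D\le D,\qquad D(t)\text{ is nonincreasing},\qquad t^2D(t)\text{ is nondecreasing}.\tag{3}$$

Let $A^{(s)}$ be the SVD of $A$ truncated to $s\ge0$ terms. Bound the first $s$ eigenvalues of $H_\tau(A)$ by $1$ and the others by $\sigma_l^2(A)/\tau^2$. This gives
$$\rho(A,\tau)\le\mu_0s+\tau^{-2}\|A-A^{(s)}\|_{\rm rc}^2\qquad\text{if }A^{(s)}\text{ is }\mu_0\text{-incoherent}.\tag{4}$$

For $L^\star\ne0$, we measure coherence by $\mu=\sup_tD(t)/\bar D(t)$. If all tiles of $L^\star$ are $\mu_0$-flat, then $\mu\le\mu_0\nu$. This is the typical situation. Take any matrix and rotate each block by an independent Haar matrix. Each singular vector of a tile becomes uniform on the unit sphere of its block. By concentration on the sphere, all tiles are then $O(\nu\log n)$-flat with probability $1-O(n^{-10})$.

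### 2.2 Main Algorithm: Iterative Filtering

Besides the data, $p$ and the blocks, the algorithm takes a crude bound $R\ge\|L^\star\|_\infty$ and a noise floor $\gamma>0$. Set
$$K=\Big\lceil\log_2\Big(1+\frac{16n^2R}{\gamma}\Big)\Big\rceil,\qquad \ell=\lceil30\log(n+K)\rceil,\qquad q=\frac p{2\ell},$$
$$h=\frac{n_1n_2q}{\ell}=\frac m{2\ell^2},\qquad N=\frac h{2^{16}B},\qquad v(t)=\frac{t\sqrt h}8,\qquad t_k=2^{K-k}\gamma.$$

**Batches.** Independently give each position in $\Omega$ a set of labels. Each nonempty $J\subseteq\{1,\dots,2\ell\}$ has probability $q^{|J|}(1-q)^{2\ell-|J|}/p$, and the empty set has the remaining probability. Let $S_i$ be the set of positions with label $i$. Then $S_1,\dots,S_{2\ell}$ are independent Bernoulli$(q)$ sets, and $T$ is observed on each of them.

**Trimmed sums.** For a family of matrices $z_{ij}$ indexed by positions, a batch $S$ and a number $\omega\ge0$, define
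$$\operatorname{Trim}_S(z_{ij};\omega)=\frac1q\sum_{(i,j)\in S}z_{ij}\,\mathbf 1\big\{\|z_{ij}\|\le\omega\sqrt{q/\ell}\big\}.$$

**Algorithm 1 (One round).** The input is a matrix $Z$, a scale $t$ and two batches $S,S'$. Write $\Delta=T-Z$ and $v=v(t)$.

1. For each tile, compute
$$A_b=Z_b+\operatorname{Trim}_S\Big(\Delta_{ij}P_be_ie_j^\top Q_b;\ v\sqrt{d_b/(n_1n_2)}\Big).$$
2. For each tile, let the *filter* $F_b$ solve
$$\text{minimize }\ \phi(F)=\max_jF_{jj}\quad\text{subject to}\quad0\preceq F\preceq Q_b,\quad\|A_b(I-F)\|\le2t\sqrt{d_b}.\tag{5}$$
3. Let row $i'$ of $Z^{\rm row}$ be
$$\sum_b\Big[e_{i'}^\top P_bZF_b+\operatorname{Trim}_{S'}\Big([P_b]_{i'i}\,\Delta_{ij}\,e_j^\top F_b;\ v\sqrt{d_b\phi(F_b)}\,/n_1\Big)\Big].$$
4. Form $Z^{\rm col}$ by steps 2 and 3 with rows and columns exchanged.
5. Return $(A_b)_b$ and a minimizer $Z^+$ of
$$W\mapsto\sqrt{n_1}\,\|W-Z^{\rm row}\|_{2,\infty}\vee\sqrt{n_2}\,\|(W-Z^{\rm col})^\top\|_{2,\infty}.$$

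**Algorithm 2 (The estimator).** Set $Z^0=0$ and draw $\zeta$ uniformly from $[0,1]$.

1. For $k=0,\dots,K$, run the following *epoch*. Round each entry of $Z^k$ down to the grid $w_k(\zeta+\mathbb Z)$, where $w_k=v(2^{\ell-1}t_k)/n$. Starting from the rounded matrix, run $\ell$ successive rounds. Round $i$ uses the scale $2^{\ell-i}t_k$ and the batches $S_{2i-1},S_{2i}$. Call the outputs of the last round $(A_b^k)_b$ and $Z^{k+1}$.
2. Let $\hat k$ be the largest $k$ such that $\|A_b^k-A_b^{k'}\|\le2t_{k'}\sqrt{d_b}$ for all $k'\le k$ and all $b$.
3. Let $\hat t$ be the smallest $t\ge\gamma$ such that
$$\sum_bd_b\cdot\#\{l:\sigma_l(A_b^{\hat k})>4t\sqrt{d_b}\}\le2N.\tag{6}$$
4. Obtain $\widehat L_b$ from $A_b^{\hat k}$ by keeping only the singular values above $4\hat t\sqrt{d_b}$. Output $\widehat L=\sum_b\widehat L_b$.

Program (5) is always feasible, because $F=Q_b$ satisfies its constraints. Ties are broken by minimum Frobenius norm. The algorithm solves $O(B(K+1)\ell)$ semidefinite programs of polynomial size. We analyze exact solutions. A deterministic solver with inverse-polynomial accuracy at the current scale changes only the constants.

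## 3 General Side-Information

### 3.1 Main Results

The upper bound allows any fixed noise matrix. We measure its size by
$$\gamma_E=\max_b\frac{2\|E_b\|}{\sqrt{d_b}}\ \vee\ \frac{100\,\ell}{\sqrt m}\sum_b\|E_b\|_{\rm rc}.$$

**Theorem 1.** Fix any $L^\star$ and $E$, and suppose that $\gamma\ge\gamma_E$. With probability $1-O(n^{-10})$, the output of Algorithm 2 satisfies
$$\|\widehat L-L^\star\|_{\rm F}^2\le2000\,t^2D(t)\tag{7}$$
for every $t\ge\gamma$ such that $m\ge2^{17}B\ell^2\,(D(t)\vee1)$.

**Corollary 1.** Let $n_1\wedge n_2\ge\log n$. Let the entries of $E$ be independent, centered and sub-Gaussian with variance proxy $\sigma^2$, where $\sigma\ge2^{-n}R>0$. Take $\gamma=C_0B\sigma\log n/\sqrt p$ for a large absolute constant $C_0$. With probability $1-O(n^{-10})$, the bound (7) holds for every $t\ge\gamma$ such that $m\ge CB\,(D(t)\vee1)\log^2n$.

Appendix A proves both statements. They say that the estimator resolves $L^\star$ until it meets the noise floor, or until the number of visible parameters reaches the sample size.

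**Noiseless data.** The parameter $\sigma$ is only an upper bound, so noiseless data are covered by $\sigma=2^{-n}R$. If $t=\gamma$ is admissible, the error is then at most $\operatorname{poly}(n)\,2^{-n}R$. For large $n$, rounding therefore recovers an integer matrix exactly when $R\le2^{n/2}$. Theorem 1 allows any higher accuracy, and the accuracy enters the sample size only through $\log\log(R/\gamma)$.

The lower bound is local. Let $\mathcal N(L^\star)$ be the set of matrices $L=GL^\star G'$ with the following properties:

- $G$ commutes with every row block, and $G'$ commutes with every column block.
- $\|G-I\|\le1/2$ and $\|G'-I\|\le1/2$.
- $\rho(L_b,\tau)\le C_1\nu\log n\cdot\rho(L_b^\star,\tau)$ for all $b$ and $\tau$, where $C_1$ is a large absolute constant.

Each member has the same rank and the same tile ranks as $L^\star$. Its tile singular values agree with those of $L^\star$ within a factor of $4$. The incoherence of its tiles is worse by at most a factor $C_1\nu\log n$.

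**Theorem 2.** Let the entries of $E$ be independent $\mathsf N(0,\sigma^2)$ variables, with $\sigma\ge0$. Fix any $L^\star$ and any $t>0$ such that
$$t\le\sigma/\sqrt p\qquad\text{or}\qquad\bar D(t)\ge4Bm.$$
For every estimator $\widetilde L$ there is $L\in\mathcal N(L^\star)$ such that, on data generated from $L$,
$$\mathbb P\Big(\|\widetilde L-L\|_{\rm F}^2\ge\frac cB\,t^2\bar D(t)\Big)\ge\frac1{50}.$$

To compare the two theorems, define
$$\bar t(p)=\inf\{t\ge\sigma/\sqrt p:\bar D(t)\le4Bm\},\qquad\mathcal R(p)=\bar t(p)^2\,\bar D(\bar t(p)).$$

**Corollary 2 (Instance optimality).** Let $L^\star\neq0$, $m\ge1$, $n_1\wedge n_2\ge\log n$ and $R\ge3\|L^\star\|$. Let the noise be Gaussian with $\sigma\ge2^{-n}R$.

(a) At sampling rate $p$, every estimator has squared error at least $c\,\mathcal R(p)/B$, with probability at least $1/50$, on some $L\in\mathcal N(L^\star)$.

(b) At any sampling rate $p'\in[CB^2\mu\nu\,p\log^3n,\,1]$, Algorithm 2 tuned as in Corollary 1 has squared error at most $C\mu\nu\,\mathcal R(p)\log n$, with probability $1-O(n^{-10})$, on each $L\in\mathcal N(L^\star)$.

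Appendix B proves Theorem 2 and Corollary 2. The competitor in (a) may know $L^\star$ and use unlimited computation. When $B$, $\mu$ and $\nu$ are polylogarithmic, Algorithm 2 matches it up to polylogarithmic factors in sample size and error.

### 3.2 Analysis

Each round halves the bound on $\|T-Z\|_{\rm rc}$. This norm controls the sampling error in all tiles at once, and the error in tile $b$ scales with its own dimension $d_b$. The first lemma provides this control from second moments alone, so no entrywise bound on the residual is needed.

**Lemma 1 (Trimming).** Let $z_{ij}$ be fixed matrices of rank at most one, with at most $n$ rows and columns. Suppose that $\|\sum z_{ij}z_{ij}^\top\|\vee\|\sum z_{ij}^\top z_{ij}\|\le\omega^2$. For a Bernoulli$(q)$ set $S$, with probability at least $1-2ne^{-\ell}$,
$$\Big\|\operatorname{Trim}_S(z_{ij};\omega)-\sum z_{ij}\Big\|\le4\omega\sqrt{\ell/q}.$$

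The main difficulty is to pass from spectral accuracy back to accuracy in every row. In ordinary completion this is done by a leave-one-out analysis of the SVD. As Yang and Ma point out, projection onto the features destroys the independence that this argument needs.

We avoid the SVD at this step. Program (5) finds a filter that nearly reproduces the tile and has a small diagonal. The small diagonal limits the variance of each filtered row. The next lemma shows that the bias of each row is also small.

**Lemma 2 (Filtering).** Let $\tau=t\sqrt{d_b}$ and $\rho=\rho(L_b^\star,\tau)$. If $\|A_b-L_b^\star\|\le\tau$, then
$$\phi(F_b)\le\rho/n_2,\qquad\|L_b^\star(I-F_b)\|_{2,\infty}\le\tau\sqrt{10\rho/n_1}.$$

Together, the two lemmas give the contraction.

**Lemma 3 (One round).** Suppose that $t\ge\gamma_E$ and $D(t)\le N$. Let $Z$ be a fixed matrix with $\|T-Z\|_{\rm rc}\le v(t)$, and let $S,S'$ be independent Bernoulli$(q)$ sets. With probability at least $1-6n^4e^{-\ell}$,
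$$\|A_b-L_b^\star\|\le t\sqrt{d_b}\ \text{ for all }b,\qquad\|T-Z^+\|_{\rm rc}\le v(t/2).\tag{8}$$

Appendix E proves the three lemmas.

**Proof sketch of Theorem 1.** Lemma 3 needs batches that are independent of $Z$, yet all epochs use the same batches. The grid restores independence. Its mesh is far larger than the current error, so with high probability $Z^k$ and $T$ round to the same matrix. That matrix does not depend on the batches. The epochs are therefore accurate down to the last scale at which $t\ge\gamma$ and $D(t)\le N$. This scale is unknown. Step 2 of Algorithm 2 prevents later epochs from spoiling the spectral bound, and the budget (6) converts that bound into (7).

## 4 Partial and Inexact Side-Information

### 4.1 Setup

Let $n_1=n_2=n$. Let $X,Y\in\mathbb R^{n\times a}$ be orthonormal and $\mu_1$-incoherent, with $1\le a\le n/2$. We use the four associated tiles. The core has $\bar d_b=a$ and $d_b\le\mu_1a$. Each outer tile has $\bar d_b=n-a$ and $d_b\le n$. The outer tiles of $L^\star$ add up to the misspecification
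$$E_{\rm mis}=L^\star-XX^\top L^\star YY^\top.$$

**Assumption 1** (with integers $r\ge1$ and $s\ge0$, and $\mu_0\ge1$). The core of $L^\star$ has rank at most $r$ and is $\mu_0$-incoherent. For each outer tile, the truncation $(L_b^\star)^{(s)}$ is $\mu_0$-incoherent.

The part left out by these truncations has size
$$\operatorname{tail}(s)=\sum_{b\text{ outer}}\|L_b^\star-(L_b^\star)^{(s)}\|_{\rm rc}^2.$$
If the outer tiles are $\mu_0$-flat, then $\operatorname{tail}(s)\le\mu_0\sum_{b\text{ outer}}\sum_{l>s}\sigma_l^2(L_b^\star)$.

### 4.2 Main Result

**Theorem 3.** In the setting of Corollary 1, the following holds with probability $1-O(n^{-10})$. For all $(r,s,\mu_0)$ that satisfy Assumption 1 and
$$m\ge C\mu_0(\mu_1ra+sn)\log^2n,$$
we have
$$\|\widehat L-L^\star\|_{\rm F}^2\lesssim\frac{\sigma^2\mu_0(\mu_1ra+sn)\log^2n}p+\operatorname{tail}(s).$$

For the converse, pool the singular values of the three outer tiles as $\lambda_1\ge\lambda_2\ge\cdots$. Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of the core.

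**Corollary 3.** Under Gaussian noise, every estimator has squared error at least
$$c\Big[\sum_l\min\Big\{\theta_l^2,\frac{\sigma^2a}p\Big\}+\sum_l\min\Big\{\lambda_l^2,\frac{\sigma^2n}p\Big\}+\sum_{l\ge\lceil64m/n\rceil}\lambda_l^2\Big],$$
with probability at least $1/50$, on some $L\in\mathcal N(L^\star)$. If $16m<\sum_b\bar d_b\operatorname{rank}L_b^\star$, then even for $\sigma=0$, every estimator fails to be exact with probability at least $1/50$ on some $L\in\mathcal N(L^\star)$.

Appendix C proves both results. We describe four consequences.

**Partial side-information.** Suppose that $L^\star$ has rank $r$, and that
$$\dim(\operatorname{col}L^\star\cap\operatorname{col}X)\ge r-s,\qquad\dim(\operatorname{row}L^\star\cap\operatorname{col}Y)\ge r-s.$$
Then each outer tile has rank at most $s$, so $\operatorname{tail}(s)=0$. For bounded $\mu_0$ and $\mu_1$, Theorem 3 gives squared error $O(\sigma^2(ra+sn)\log^2n/p)$ from $O((ra+sn)\log^2n)$ entries. By Corollary 3, both the sample size and the error are optimal up to logarithms.

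Incoherence of $L^\star$ alone would not be enough. Start from an incoherent rank-$r$ matrix with exact features, and add $e_1w^\top$ for a small $w$ in its row space. The result is still incoherent and has $s\le1$. However, $w$ is not identifiable unless the first row has at least $r$ observed entries. Some condition on the outer tiles is therefore necessary.

**Comparison with the IMC bound.** Let $L^\star=U\Sigma V^\top$ have rank $r$. Theorem 2 of Yang and Ma assumes that $L^\star$ and its core are $\mu_0$-incoherent. It also assumes that $(I-XX^\top)U$ and $(I-YY^\top)V$ have spectral norm at most $\delta$ and row norms $O(\delta\sqrt{\mu_0r/n})$. Each outer tile contains one of these two matrices as a factor. Hence Assumption 1 holds with $s=0$, and $\operatorname{tail}(0)=O(\mu_0r\delta^2\|L^\star\|^2)$.

Theorem 3 then gives a bias of the same order as theirs when $\mu_0$ and the condition number $\kappa$ are bounded. It needs $\mu_0\mu_1ra\log^2n$ entries, in place of $\kappa^2\mu_0^2\mu_1r^2a\log n$.

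**When the bias can be removed.** For $m\le n/64$, Corollary 3 gives the lower bound $c\|E_{\rm mis}\|_{\rm F}^2$ around every $L^\star$. This proves the heuristic claim of Yang and Ma. Past that point, and until the noise floor is reached, every further $n\log^2n$ entries or so remove one more singular value of each outer tile.

For example, let the tiles be $O(1)$-flat, with $\mu_1=O(1)$ and $ra\le n$. Let $\lambda_l=\delta l^{-\beta}$ for $l\le r$ and $\lambda_l=0$ afterwards, where $\beta>1/2$ is fixed. For $Cn\log^2n\le m\le rn/64$ and negligible noise, the optimal squared error is $\delta^2(m/n)^{1-2\beta}$ up to logarithms. In the same range, IMC cannot go below $\delta^2$, and ordinary completion has too few entries.

**Ordered features.** Suppose that the features form ordered orthonormal bases, with entries at most $\sqrt{\mu_1/n}$ in absolute value. Let $L^\star=\sum_lu_lv_l^\top$, where $u_l$ and $v_l$ use only the first $a_l$ features and the $a_l$ are unknown. Group the features with indices in $[2^j,2^{j+1})$ into block $j$, so that $B=O(\log^2n)$.

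Tile $(j,j')$ has $d_b\le\mu_12^{j\vee j'}$, and term $l$ contributes to it only if $2^{j\vee j'}\le a_l$. If the tiles are $\mu_0$-incoherent, then (4) gives $D(t)\lesssim\mu_0\mu_1\log n\sum_la_l$ for all $t$. By Corollary 1, $O(\mu_0\mu_1\log^5n\sum_la_l)$ entries suffice to reach the noise floor. Each latent factor pays only for the features it uses.

### 4.3 Convex Regularization

Call a function $\Psi:\mathbb R^{n\times n}\to\mathbb R\cup\{\infty\}$ *invariant* if $\Psi(GZG')=\Psi(Z)$ for all orthogonal $G$ and $G'$ that commute with $XX^\top$ and $YY^\top$, respectively. The following regularizers are convex and invariant for all nonnegative weights:

- $\min_W\{\alpha\|W\|_*+\alpha'\|Z-XWY^\top\|_*\}$, from Chiang et al. (2015).
- $\sum_b\alpha_b\|Z_b\|_*$, from Ledent et al. (2021).
- The weighted nuclear norm of Eftekhari et al. (2018).
- The nuclear norm plus the penalty $\alpha\|Z-XX^\top ZYY^\top\|_{\rm F}^2$ of Yang and Ma (2026).

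**Theorem 4.** For every sufficiently large $n$ that is a power of $2^7$, there are $1$-incoherent features $X=Y$ with $a\le3n^{4/7}$ and an integer matrix $L^\star$ with the following properties. The core has rank $n^{3/7}$, one outer tile has rank one, and the other two are zero. All tiles are $1$-incoherent. For noiseless data, each of the following holds with probability $1-O(n^{-10})$.

(a) If $m\ge Cn\log^2n$, then rounding the output of Algorithm 2 gives $L^\star$.

(b) If $m\le n^{8/7}/\log^2n$, then there is $L'\ne L^\star$ with $\mathcal P_\Omega(L')=\mathcal P_\Omega(L^\star)$ and $\Psi(L')\le\Psi(L^\star)$ for every convex invariant $\Psi$.

In case (b), $L^\star$ is not the unique minimizer of any data-fit term plus such a regularizer. This remains true if the regularizer is chosen after seeing $L^\star$ and $\Omega$. The proof is in Appendix D.

The core in this example is block diagonal. Informally, a light penalty on the outer tiles lets them absorb the few observed entries of each block. A heavy penalty lets the core absorb the missing direction.

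## 5 Discussion

The effective dimension describes the value of side-information over the whole range from exact features to useless ones. Three limitations remain.

- **Computation and logarithms.** Algorithm 2 runs in polynomial time, but it is far more expensive than gradient descent, and we report no experiments. We have not optimized its constants or logarithms. A fast method with the same guarantee would be valuable.
- **Coherent tiles.** The upper and lower bounds differ by the factors $\mu$ and $\nu$. An incoherent matrix can have coherent tiles, and then a coarser decomposition may give a better bound. We do not know how to choose the decomposition from the data.
- **Unknown noise level.** The estimator needs an upper bound on the noise, and its error scales with that bound.

## A Proofs of Theorem 1 and Corollary 1

### A.1 Proof of Theorem 1

The sample-size condition reads $D(t)\vee1\le N$. We may assume that some $t\ge\gamma$ satisfies it, so $h\ge N\ge1$.

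**The critical scale.** We have $t_0\ge\gamma+16n^2R$. By (4) with $s=0$,
$$D(t_0)\le t_0^{-2}\sum_b\|L_b^\star\|_{\rm rc}^2\le t_0^{-2}\,n\|L^\star\|_{\rm F}^2\le t_0^{-2}n^3R^2\le1.$$
So there is a largest $k_\star\in\{0,\dots,K\}$ with $D(t_{k_\star})\le N$. Put $t_\star=t_{k_\star}$. Then
$$t_\star=\gamma\qquad\text{or}\qquad D(t_\star/2)>N.\tag{9}$$
In both cases, every admissible $t$ satisfies $t_\star\le2t$. By (3),
$$t_\star^2D(t_\star)\le4t^2D(2t)\le4t^2D(t).$$
It therefore suffices to bound the squared error by $490\,t_\star^2D(t_\star)$.

**Reusing the batches.** For $k\le k_\star$, define the *ideal epoch* $k$ as epoch $k$ run with $T$ in place of $Z^k$. Condition on $\zeta$. The rounded starting matrix is then deterministic. Its distance from $T$ in $\|\cdot\|_{\rm rc}$ is at most $nw_k=v(2^{\ell-1}t_k)$.

Every scale $t$ used in this epoch is at least $t_\star$, so $t\ge\gamma_E$ and $D(t)\le N$. The input of round $i$ depends only on $S_1,\dots,S_{2i-2}$. We can thus apply Lemma 3 conditionally to the $\ell$ rounds in turn. With probability at least $1-6\ell n^4e^{-\ell}$, the outputs of the ideal epoch satisfy (8) with $t=t_k$.

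Next, a fixed entry of $T$ lies within $v(t_k)$ of the grid $w_k(\zeta+\mathbb Z)$ with probability at most $2v(t_k)/w_k=4n2^{-\ell}$.

Consider the event that, for all $k\le k_\star$, the ideal epoch succeeds and no entry of $T$ is that close to the grid. Since $2^{-\ell}\le(n+K)^{-20}$, this event fails with probability at most
$$(K+1)\big(6\ell n^4e^{-\ell}+4n^32^{-\ell}\big)=O(n^{-10}).$$
We work on this event from now on.

Initially,
$$\|T-Z^0\|_{\rm rc}\le nR+\sum_b\|E_b\|_{\rm rc}\le\frac{t_0}{16}+\frac{\gamma\sqrt h}{64}\le v(t_0).$$
Suppose that $\|T-Z^k\|_{\rm rc}\le v(t_k)$ for some $k\le k_\star$. Then $\|T-Z^k\|_\infty\le v(t_k)$, so $Z^k$ and $T$ have the same rounding. Epoch $k$ coincides with the ideal epoch, and (8) gives $\|T-Z^{k+1}\|_{\rm rc}\le v(t_{k+1})$. By induction,
$$\|A_b^k-L_b^\star\|\le t_k\sqrt{d_b}\qquad\text{for all }k\le k_\star\text{ and all }b.\tag{10}$$

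**Selection and truncation.** Write $\tau_b=t_\star\sqrt{d_b}$. By (10), the index $k_\star$ passes the test in step 2, so $\hat k\ge k_\star$. The test for $\hat k$ with $k'=k_\star$ then gives
$$\|A_b^{\hat k}-L_b^\star\|\le3\tau_b.$$
By Weyl's inequality, $\sigma_l(A_b^{\hat k})>4\tau_b$ implies $\sigma_l(L_b^\star)>\tau_b$. There are at most $2\bar\rho(L_b^\star,\tau_b)$ such indices. At $t=t_\star$, the left side of (6) is therefore at most $2D(t_\star)\le2N$. It follows that $\hat t\le t_\star$ and
$$\|\widehat L_b-L_b^\star\|\le7\tau_b.$$

Let $\hat r_b=\operatorname{rank}\widehat L_b$. In the first case of (9) we have $\hat t=t_\star$, so $\sum_bd_b\hat r_b\le2D(t_\star)$. In the second case, (6) and (3) give
$$\sum_bd_b\hat r_b\le2N<2D(t_\star/2)\le8D(t_\star).$$
Weyl's inequality also gives $\sigma_{\hat r_b+l}(\widehat L_b-L_b^\star)\le\sigma_l(L_b^\star)$. Hence
$$\|\widehat L_b-L_b^\star\|_{\rm F}^2\le49\tau_b^2\hat r_b+\sum_l\min\{\sigma_l^2(L_b^\star),49\tau_b^2\}\le49\tau_b^2\hat r_b+98\tau_b^2\,\bar\rho(L_b^\star,\tau_b).$$
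These errors lie in different tiles, so they are orthogonal. Summing over $b$ gives $(392+98)\,t_\star^2D(t_\star)$. ∎

### A.2 Proof of Corollary 1

For $C_0\ge2$ we have $\gamma\ge\sigma\ge2^{-n}R$. Hence $K\lesssim n$ and $\ell\lesssim\log n$, with constants that do not depend on $C_0$.

For unit vectors $x$ and $y$, the variable $x^\top Ey$ is sub-Gaussian with variance proxy $\sigma^2$. Fix projections $P$ and $Q$. A union bound over $1/4$-nets of the unit spheres of their ranges gives, with probability $1-O(n^{-13})$,
$$\|PEQ\|\lesssim\sigma\sqrt{\operatorname{rank}P+\operatorname{rank}Q+\log n}.$$
Apply this to each tile. Apply it also with $P$ the projection onto the line spanned by $P_be_i$ and $Q=I$, and in the same way for columns. Since $B\le n^2$, there are at most $3n^3$ such pairs.

We obtain $\|E_b\|\lesssim\sigma\sqrt{d_b\log n}$ and $\|E_b\|_{\rm rc}\lesssim\sigma\sqrt{n_1n_2}$ for all $b$. Thus $\gamma_E\lesssim B\sigma\log n/\sqrt p$, and $\gamma_E\le\gamma$ when $C_0$ is large. Condition on $E$ and apply Theorem 1. ∎

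## B Proofs of Theorem 2 and Corollary 2

### B.1 Proof of Theorem 2

We may assume that $L^\star\ne0$. Choose the tile $b$ with the largest contribution to $\bar D(t)$. After transposing if necessary, $d:=\bar d_b=\operatorname{rank}P_b$.

Write $P_b=WW^\top$ with $W\in\mathbb R^{n_1\times d}$ orthonormal. Let $P_bL^\star=U\Sigma V^\top$ be a compact SVD, of rank $k\le d$. Put
$$\tau=t\sqrt d,\qquad\Theta=\Sigma(\Sigma^2+\tau^2I)^{-1/2},\qquad D_0=d\operatorname{tr}\Theta^2.$$
The singular values of $P_bL^\star$ dominate those of $L_b^\star$, so $D_0\ge\bar D(t)/B$.

**A Gaussian prior.** Let $\eta=1/400$, and let $\Gamma\in\mathbb R^{d\times k}$ have independent standard Gaussian entries. Define
$$G=I+\eta t\,W\Gamma(\Sigma^2+\tau^2I)^{-1/2}U^\top,\qquad L=GL^\star=L^\star+\eta t\,W\Gamma\Theta V^\top.$$
Since $G-I=P_b(G-I)P_b$, the matrix $G$ commutes with every row block. Also $\|G-I\|\le\eta\|\Gamma\|/\sqrt d$ and $\mathbb E\|\Gamma\|\le2\sqrt d$. By Markov's inequality, $\|G-I\|\le1/2$ with probability at least $0.99$.

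For a fixed unit vector $u$, the variable $e_i^\top(G-I)u$ is a centered Gaussian with variance at most $[P_b]_{ii}/d\le\nu/n_1$. The tiles of $L^\star$ have at most $n^2$ left singular vectors in total. So with probability at least $0.99$, each such vector $u$ satisfies $\|(G-I)u\|_\infty^2\le C\nu\log n/n_1$.

Assume both events. Let $A$ be any tile of $L^\star$, so that the corresponding tile of $L$ is $GA$. Fix $\tau'>0$. We have $\frac14A^\top A\preceq(GA)^\top GA\preceq\frac94A^\top A$, and $x\mapsto x/(x+\tau'^2)$ is operator monotone. Therefore
$$H_{\tau'}((GA)^\top)\preceq\tfrac94H_{\tau'}(A^\top),\qquad H_{\tau'}(GA)\preceq4\,GH_{\tau'}(A)G^\top.$$
Expanding $H_{\tau'}(A)$ in the left singular vectors of $A$ gives
$$n_1[H_{\tau'}(GA)]_{ii}\le8\rho(A,\tau')+8C\nu\log n\cdot\bar\rho(A,\tau').$$
Hence $\mathbb P(L\in\mathcal N(L^\star))\ge0.98$ when $C_1$ is large.

**The posterior variance.** Viewed as a vector, $L$ is Gaussian with covariance $\eta^2t^2\mathcal H$, where $0\preceq\mathcal H\preceq I$ and $\operatorname{tr}\mathcal H=D_0$. Given $\Omega$ and the data, it is Gaussian with a covariance of trace $\eta^2t^2(D_0-J)$. With $\varepsilon=\sigma^2/(\eta t)^2$, and with $\dagger$ denoting the pseudoinverse,
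$$J=\operatorname{tr}\big[(\mathcal H_{\Omega\Omega}+\varepsilon I)^\dagger(\mathcal H^2)_{\Omega\Omega}\big]\le\operatorname{tr}\big[(\mathcal H_{\Omega\Omega}+\varepsilon I)^\dagger\mathcal H_{\Omega\Omega}\big].$$
If $\bar D(t)\ge4Bm$, use $J\le|\Omega|$ to get $\mathbb EJ\le m\le D_0/4$. If $t\le\sigma/\sqrt p$, use $J\le\operatorname{tr}\mathcal H_{\Omega\Omega}/\varepsilon$ to get $\mathbb EJ\le pD_0/\varepsilon\le D_0/4$. In either case, $J\le D_0/2$ with probability at least $1/2$.

Condition on such an $\Omega$, on the data, and on any randomness of the estimator. Then $\xi=\|\widetilde L-L\|_{\rm F}^2$ is the squared norm of a Gaussian vector, possibly with nonzero mean. It satisfies $\mathbb E\xi\ge\eta^2t^2D_0/2$ and $\mathbb E\xi^2\le3(\mathbb E\xi)^2$. By the Paley–Zygmund inequality, $\xi\ge\eta^2t^2D_0/4$ with conditional probability at least $1/12$. Consequently,
$$\mathbb P\big(\xi\ge\eta^2t^2D_0/4\ \text{ and }\ L\in\mathcal N(L^\star)\big)\ge\frac1{24}-\frac1{50}>\frac1{50}.$$
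Averaging over the prior shows that some $L\in\mathcal N(L^\star)$ has the stated property. ∎

### B.2 Proof of Corollary 2

Put $t=\bar t(p)$. By continuity, $\bar D(t)\le4Bm$, and either equality holds or $t=\sigma/\sqrt p$. Theorem 2 gives (a).

For $L\in\mathcal N(L^\star)$, the effective dimension of $L$ satisfies
$$D_L(t)\le C_1\mu\nu\,\bar D(t)\log n\le4C_1B\mu\nu\,m\log n.$$
At rate $p'$, the noise floor is $C_0B\sigma\log n/\sqrt{p'}\le\sigma/\sqrt p\le t$. The sample-size condition of Corollary 1 holds by the last display and $m\ge1$. The squared error is thus at most $2000\,t^2D_L(t)\lesssim\mu\nu\,\mathcal R(p)\log n$. ∎

## C Proofs of Theorem 3 and Corollary 3

**Proof of Theorem 3.** Put $D_s=\mu_0(\mu_1ra+3sn)$. Applying (4) to the four tiles gives
$$D(t)\le D_s+\operatorname{tail}(s)/t^2.$$
Choose $t^2=\gamma^2+\operatorname{tail}(s)/D_s$. Then $t\ge\gamma$ and $D(t)\le2D_s$, so Corollary 1 applies. It bounds the squared error by $4000\,(\gamma^2D_s+\operatorname{tail}(s))$. ∎

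**Proof of Corollary 3.** We apply Theorem 2 with $B=4$, using $n-a\ge n/2$. If $\sigma>0$, the choice $t=\sigma/\sqrt p$ and (2) give the first two sums.

For the third sum, let $s=\lceil64m/n\rceil$. We may assume that $\lambda_s>0$. Choose $t^2=\lambda_s^2/(n-a)$. Then
$$\bar D(t)\ge\frac{(n-a)s}2\ge16m,\qquad t^2\bar D(t)\ge\frac12\sum_{l\ge s}\lambda_l^2.$$
The larger of the two lower bounds is at least half their sum.

Finally, $\bar D(t)\to\sum_b\bar d_b\operatorname{rank}L_b^\star$ as $t\to0$. If this limit exceeds $16m$, Theorem 2 applies with some $t>0$ and gives a positive lower bound. ∎

## D Proof of Theorem 4

We use the following result of Tropp (2008), in the form of Theorem 3.2 of Candès and Plan (2009).

**Lemma 4.** Let $\Phi$ have $n'$ unit columns, whose pairwise inner products are at most $\varepsilon$ in absolute value. Let $\Omega$ select each column independently with probability $p$, where $p\|\Phi\|^2\le1/4$. For $k=2\log n'$,
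$$\big(\mathbb E\|\Phi_\Omega^\top\Phi_\Omega-I\|^k\big)^{1/k}\lesssim\varepsilon\log n'+\sqrt{p\|\Phi\|^2\log n'}.$$

**The instance.** Identify the indices with $\mathbb F_2^{\log_2n}$. Its $n$ characters are orthogonal $\pm1$ vectors. Fix a subgroup $\mathcal W$ of $r=n^{3/7}$ characters. Their span is also spanned by the indicators of $r$ disjoint cosets $I_1,\dots,I_r$, each of size $n/r$.

Form a set $\mathcal S$ by selecting each character outside $\mathcal W$ independently with probability $n^{-3/7}$. For $x\ne0$, the sum $\sum_{\chi\in\mathcal S}\chi(x)$ has mean at most $1$ in absolute value and variance at most $n^{4/7}$. By Bernstein's inequality and a union bound, for large $n$ we can fix $\mathcal S$ with
$$\tfrac12n^{4/7}\le|\mathcal S|\le2n^{4/7},\qquad\max_{x\ne0}\Big|\sum_{\chi\in\mathcal S}\chi(x)\Big|\le n^{-1/4}|\mathcal S|.\tag{11}$$

Let the columns of $X=Y$ be the normalized characters in $\mathcal W\cup\mathcal S$. Put $P=XX^\top$ and $P^\perp=I-P$. Let $\Pi$ be the projection onto the span of $\mathcal S$. Choose a character $\chi_0\notin\mathcal W\cup\mathcal S$, and define
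$$L^\star=\sum_{i=1}^r\mathbf 1_{I_i}\mathbf 1_{I_i}^\top+\chi_0\chi_0^\top.$$
The first term is the core, and the second is the tile $P^\perp L^\star P^\perp$. Both are $1$-incoherent, and $ra\le3n$. Theorem 3 with $s=1$, $R=2$ and $\sigma=2^{-n}R$ proves (a).

**Three properties of the sample.** The event in (b) is preserved when positions are removed from $\Omega$. By coupling, we may take $m=n^{8/7}/\log^2n$. With probability $1-O(n^{-10})$, the following statements hold, the last two for every matrix $\Lambda$ supported on $\Omega$.

1. $|\Omega|\le2m$ and $|\Omega\cap(I_1\times I_1)|\le2m/r^2$.
2. $\|\Pi\Lambda\Pi\|_{\rm F}\ge\dfrac{|\mathcal S|}{2n}\|\Lambda\|_{\rm F}$.
3. $\|\Lambda\|_\infty\le2\|P^\perp\Lambda P^\perp\|$.

The first is a Chernoff bound, since $m/r^2=n^{2/7}/\log^2n$.

For the second, apply Lemma 4 to the $n^2$ unit vectors $(n/|\mathcal S|)\operatorname{vec}(\Pi e_ie_j^\top\Pi)$. By (11), we can take $\varepsilon=n^{-1/4}$. Also $p\|\Phi\|^2=m/|\mathcal S|^2\le4/\log^2n$. The moment bound is $O(1/\sqrt{\log n})$ with $k=4\log n$. Markov's inequality gives $\|\Phi_\Omega^\top\Phi_\Omega-I\|\le1/2$ with the required probability, which implies the second statement.

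For the third, the map $\Lambda\mapsto\Lambda-P^\perp\Lambda P^\perp$ has matrix
$$\mathcal Q=P\otimes I+I\otimes P-P\otimes P.$$
The entries of $P$ are at most $a/n$ in absolute value, and its rows have $\ell_1$ norm at most $\sqrt a$. For each position $e$, the sum $\sum_{e'\in\Omega}|\mathcal Q_{ee'}|$ thus has independent terms bounded by $3a/n\le9n^{-3/7}$. Its mean is at most $3pa\le9n^{-2/7}$. By Bernstein's inequality and a union bound, all these sums are at most $1/2$ with the required probability. Then $\|\Lambda\|_\infty\le\|P^\perp\Lambda P^\perp\|_\infty+\frac12\|\Lambda\|_\infty$, which implies the third statement.

**Separation.** Let $\mathcal K$ be the convex hull of all matrices $GL^\star G'$, where $G$ and $G'$ are orthogonal and commute with $P$. Every convex invariant $\Psi$ is at most $\Psi(L^\star)$ on $\mathcal K$. The point $L^\star$ is not in the relative interior of $\mathcal K$, because it maximizes the nonconstant functional $\langle L^\star,\cdot\rangle$ on $\mathcal K$. It therefore suffices to show that the affine space $L^\star+\ker\mathcal P_\Omega$ meets this relative interior.

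Suppose that it does not. An affine set that misses a nonempty relatively open convex set lies in a hyperplane that has the convex set strictly on one side (Rockafellar, 1970, Theorem 11.2). So there is $\Lambda\ne0$, supported on $\Omega$, with
$$\langle\Lambda,Z\rangle\le\langle\Lambda,L^\star\rangle\qquad\text{for all }Z\in\mathcal K.$$

Let $u=\sqrt{r/n}\,\mathbf 1_{I_1}$ and $w=\chi_0/\sqrt n$. For a unit vector $x$ in the range of $\Pi$, the reflection that exchanges $u$ and $x$ commutes with $P$. It fixes $\chi_0$ and the other indicators. Hence $L^\star+\frac nr(xy^\top-uu^\top)\in\mathcal K$ for all unit $x,y$ in the range of $\Pi$. Similarly, $L^\star+n(xy^\top-ww^\top)\in\mathcal K$ for all unit $x,y$ in the range of $P^\perp$. It follows that
$$\|\Pi\Lambda\Pi\|\le u^\top\Lambda u,\qquad\|P^\perp\Lambda P^\perp\|\le w^\top\Lambda w.$$

Combine these inequalities with the three properties and with $\operatorname{rank}\Pi=|\mathcal S|$:
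$$\frac{\sqrt{|\mathcal S|}}{2n}\|\Lambda\|_{\rm F}\le\|\Pi\Lambda\Pi\|\le u^\top\Lambda u\le\frac{2m}{rn}\|\Lambda\|_\infty\le\frac{4m}{rn}\,w^\top\Lambda w\le\frac{4m}{rn}\cdot\frac{\sqrt{2m}}n\|\Lambda\|_{\rm F}.$$
Since $\Lambda\ne0$, this gives $m^3\ge r^2n^2|\mathcal S|/128\ge n^{24/7}/256$. For large $n$, that contradicts $m^3=n^{24/7}/\log^6n$. ∎

## E Supporting Lemmas

### E.1 Proof of Lemma 1

The case $\omega=0$ is trivial. Otherwise put $\theta=\omega\sqrt{q/\ell}$. For each position $e$, write $z_e=\alpha_eu_ev_e^\top$ with $\alpha_e\ge0$ and unit vectors $u_e,v_e$. For unit $x$ and $y$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{\alpha_e>\theta}x^\top z_ey\Big|\le\frac1\theta\sum_e\alpha_e^2\,|x^\top u_e|\,|y^\top v_e|\le\frac{\omega^2}\theta.$$
So the bias of the trimmed sum has spectral norm at most $\omega\sqrt{\ell/q}$.

The centered summands are $(q^{-1}\mathbf 1\{e\in S\}-1)\,z_e\mathbf 1\{\alpha_e\le\theta\}$. They are independent and have norm at most $\theta/q$. Both of their matrix variances are at most $\omega^2/q$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), the norm of their sum exceeds $\beta$ with probability at most
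$$2n\exp\Big(-\frac{\beta^2/2}{\omega^2/q+\theta\beta/(3q)}\Big).$$
For $\beta=3\omega\sqrt{\ell/q}$, this equals $2ne^{-9\ell/4}$. Adding the bias finishes the proof. ∎

### E.2 Proof of Lemma 2

Write $L=L_b^\star$ and $F^\star=H_\tau(L^\top)$. Then $0\preceq F^\star\preceq Q_b$, and
$$\|L(I-F^\star)\|=\max_l\frac{\sigma_l(L)\,\tau^2}{\sigma_l^2(L)+\tau^2}\le\frac\tau2.$$
So $\|A_b(I-F^\star)\|\le3\tau/2$, and $F^\star$ is feasible for (5). Therefore $\phi(F_b)\le\phi(F^\star)\le\rho/n_2$.

Feasibility of $F_b$ gives $\|I-F_b\|\le1$ and $\|L(I-F_b)\|\le3\tau$. Let $W=(L^\top L+\tau^2I)^{1/2}$. Then
$$\|W(I-F_b)\|^2\le9\tau^2+\tau^2,\qquad\|e_i^\top LW^{-1}\|^2=[H_\tau(L)]_{ii}\le\rho/n_1.$$
The row bound follows from the factorization $e_i^\top L(I-F_b)=(e_i^\top LW^{-1})\,W(I-F_b)$. ∎

### E.3 Proof of Lemma 3

Write $\tau_b=t\sqrt{d_b}$ and $\rho_b=\rho(L_b^\star,\tau_b)$. Recall that $\ell/q=n_1n_2/h$ and $4v/\sqrt h=t/2$. The condition $t\ge\gamma_E$ gives
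$$\|E_b\|\le\tau_b/2,\qquad\sum_b\|E_b\|_{\rm rc}\le t\sqrt h/64.$$

**Spectral accuracy.** The terms $z_{ij}=\Delta_{ij}P_be_ie_j^\top Q_b$ add up to $\Delta_b$, and
$$\sum_{i,j}z_{ij}z_{ij}^\top=\sum_{i,j}\Delta_{ij}^2\,[Q_b]_{jj}\,P_be_ie_i^\top P_b\preceq\frac{d_b}{n_2}\cdot\frac{v^2}{n_1}\,P_b.$$
The same norm bound holds for $\sum z_{ij}^\top z_{ij}$. Lemma 1 gives $\|A_b-T_b\|\le4v\sqrt{d_b/h}=\tau_b/2$. Hence $\|A_b-L_b^\star\|\le\tau_b$.

**Row accuracy.** Condition on a batch $S$ for which this holds in all tiles. The filters are then fixed, and Lemma 2 applies. Fix $b$ and $i'$. The row vectors $z_{ij}=[P_b]_{i'i}\Delta_{ij}e_j^\top F_b$ add up to $e_{i'}^\top P_b\Delta F_b$. Since $F_b^2\preceq F_b$ and $\sum_i[P_b]_{i'i}^2=[P_b]_{i'i'}$,
$$\sum_{i,j}\|z_{ij}\|^2\le\frac{d_b}{n_1}\cdot\frac{v^2}{n_1}\cdot\phi(F_b).$$
This sum dominates both variance terms in Lemma 1. Also $F_b=Q_bF_b$. So the $b$th summand in step 3 differs from $e_{i'}^\top T_bF_b$ by at most
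$$\frac t2\sqrt{\frac{d_b\,n_2\phi(F_b)}{n_1}}\le\frac{\tau_b}2\sqrt{\frac{\rho_b}{n_1}}.$$
By Lemma 2 and $\|I-F_b\|\le1$,
$$\|e_{i'}^\top T_b(I-F_b)\|\le\tau_b\sqrt{\frac{10\rho_b}{n_1}}+\frac{\|E_b\|_{\rm rc}}{\sqrt{n_1}}.$$
Sum over the tiles. Using $\sqrt{10}+\frac12<4$, the Cauchy–Schwarz inequality and $BD(t)\le2^{-16}h$, we get
$$\sqrt{n_1}\,\|Z^{\rm row}-T\|_{2,\infty}\le4t\sum_b\sqrt{d_b\rho_b}+\frac{t\sqrt h}{64}\le4t\sqrt{BD(t)}+\frac{t\sqrt h}{64}\le\frac v4.$$
By symmetry, $\sqrt{n_2}\,\|(Z^{\rm col}-T)^\top\|_{2,\infty}\le v/4$.

**Merging.** The objective in step 5 is at most $v/4$ at $W=T$, so it is at most $v/4$ at $Z^+$. The triangle inequality gives $\|Z^+-T\|_{\rm rc}\le v/2=v(t/2)$.

We applied Lemma 1 at most $B(1+n_1+n_2)\le3n^3$ times, so the failure probability is at most $6n^4e^{-\ell}$. ∎
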